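# Policy Ratios Give a Short Proof of Implicit Regularization in Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

PMD-mean is a regression form of policy mirror descent for LLM post-training in which the mean reward stands in for the log-partition term. Xu, Lu, Yu and Zhao (2026) expressed its population solution through the Lambert-$W$ function, bounded the normalization constant on both sides, and found its asymptotics for binary rewards. Their proof depends on the concavity of $W$ and on rational and logarithmic estimates for it.

We give a simpler proof of the whole theorem, in which $W$ serves only to write down the solution. Each bound is one application of Jensen's inequality to an elementary equation for the policy ratio. The small-temperature limit is read off from the same equation at a single action. The argument also gives a stronger lower bound, which for binary rewards is asymptotically exact at both small and large temperature.

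## 1 Introduction

Reinforcement learning (RL) for large language models (LLMs) commonly raises the expected reward while penalizing movement away from the current policy. With a KL penalty of strength $\tau$, this is policy mirror descent (PMD; Geist et al., 2019). The exact update involves a partition function that a few rollouts cannot estimate well. Kimi Team (2025) replace the log-partition term by the mean reward and fit log-probability ratios by least squares.

Xu et al. (2026) call this method PMD-mean and determine its population solution in their Theorem 3.1. The solution has a Lambert-$W$ form with a normalization constant $\lambda$, and it equals a mirror descent step with an extra $\chi^2$ penalty of weight $\lambda/(2\tau)$. The size of $\lambda$ therefore measures the implicit regularization.

Most of their proof is spent estimating this constant. They derive a fixed-point equation in which $\lambda$ appears both outside and inside an average of $W$ values. They then estimate $W$ in a different way for the upper bound, the lower bound, and the limit $\tau\to0$. This leads to the question:

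> *Can the PMD-mean solution be characterized in full without estimating the Lambert-$W$ function?*

**Our results.** It can. The policy ratio $\rho=\pi_{t+1}/\pi_t$ and the advantage $\Delta$ satisfy

$$
e^{\Delta/\tau}=\rho\,e^{\lambda\rho/\tau^2}.
$$

Solving this equation for $\rho$ is what introduces $W$. We use it in the opposite direction, substituting for $e^{\Delta/\tau}$. The exponential moments in the theorem then become averages of elementary convex functions. The logarithm of the equation is also linear in $\lambda$, so the ratio at one action determines $\lambda$ explicitly.

**Contributions.**

- **A short proof at full strength.** We prove the closed form, uniqueness, both bounds and both limits from the definition of $W$, Jensen's inequality and elementary calculus. The complete argument is Appendix A.1.
- **A sharper lower bound.** Averaging under the *updated* policy gives a lower bound on $\lambda$ that improves the known one by a factor of order $1/\tau$ for binary rewards and small $\tau$.
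- **Direct consequences.** The mixed KL–$\chi^2$ formulation and the ideal contraction rate each follow from the same equation in a few lines.

## 2 Preliminaries

We fix one prompt, since the population problem separates over prompts. The response set $\mathcal Y$ is finite or countable, the reward is $r\colon\mathcal Y\to[0,1]$, and $\tau>0$. A policy is a probability distribution $\pi$ on $\mathcal Y$, with value $J(\pi)=\mathbb E_\pi[r]$. The current policy is $\pi_t$, and $\mathbb E$ without a subscript means $\mathbb E_{y\sim\pi_t}$. We write

$$
\mathrm{KL}(\pi\,\|\,\pi')=\mathbb E_\pi\Big[\log\frac{\pi}{\pi'}\Big],
\qquad
\chi^2(\pi\,\|\,\pi')=\mathbb E_{\pi'}\Big[\Big(\frac{\pi}{\pi'}-1\Big)^2\Big].
$$

**Policy mirror descent.** The exact PMD step maximizes $J(\pi)-\tau\,\mathrm{KL}(\pi\,\|\,\pi_t)$. Its log-ratio with respect to $\pi_t$ is $r/\tau-\log\mathbb E[e^{r/\tau}]$.

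**PMD-mean.** Put $\Delta_y=r(y)-\mathbb E[r]$. PMD-mean takes $\Delta_y/\tau$ as its target log-ratio and minimizes

$$
\mathcal L_{\mathrm{mean}}(\pi)=\frac12\,\mathbb E\Big[\Big(\log\frac{\pi(y)}{\pi_t(y)}-\frac{\Delta_y}{\tau}\Big)^2\Big].
\tag{1}
$$

The loss is infinite if $\pi$ vanishes somewhere on the support of $\pi_t$.

**The Lambert-$W$ function.** The map $w\mapsto we^w$ is a continuous increasing bijection of $[0,\infty)$, and hence so is its inverse $W$. By definition,

$$
z\,e^{-W(z)}=W(z)\qquad(z\ge0).
\tag{2}
$$

We need nothing else about $W$.

## 3 Implicit Regularization through the Policy Ratio

### 3.1 Exact Solution of PMD-mean

The following is Theorem 3.1 of Xu et al. (2026) with two additions: the second expression in (4), and the terms after $\tau p(1-p)$ in (5).

**Theorem 3.1 (PMD-mean solution).** *Let $\pi_t$ have full support. There is exactly one $\lambda\ge0$ for which*

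$$
\pi_{t+1}(y)=\pi_t(y)\exp\Big(\frac{\Delta_y}{\tau}-W\Big(\frac{\lambda}{\tau^2}e^{\Delta_y/\tau}\Big)\Big)
\tag{3}
$$

*is a probability distribution, and this distribution is the only minimizer of (1). With $A=\mathbb E[e^{\Delta_y/\tau}]$ and $B=\mathbb E[e^{2\Delta_y/\tau}]$,*

$$
\tau^2\,\frac{A(A-1)}{B}\;\le\;\tau^2\,\frac{A^2\log A}{B}\;\le\;\lambda\;\le\;\tau^2\log A .
\tag{4}
$$

*Suppose further that $r\in\{0,1\}$, and fix $p=\mathbb E[r]$. If $p\in\{0,1\}$, then $\lambda=0$. Otherwise,*

$$
\lambda=
\begin{cases}
\tfrac12\,p(1-p)+O(1/\tau), & \tau\to\infty,\\[2pt]
\tau p(1-p)+\tau^2p\log p+O(\tau e^{-p/\tau}), & \tau\to0.
\end{cases}
\tag{5}
$$

The proof is in Appendix A.1. With $g=\Delta/\tau$, $c=\lambda/\tau^2$ and $\rho=\pi_{t+1}/\pi_t$, it works entirely with the *ratio equation*

$$
\log\rho+c\rho=g,\qquad \mathbb E[\rho]=1 .
\tag{6}
$$

Two observations replace the estimates of $W$.

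First, let $T=e^{c\rho}$, the factor by which normalization shrinks the target $e^g$. Under $\pi_{t+1}$, the mean of $T$ is exactly $A$ and the mean of $T^2\log T$ is exactly $cB$. Jensen's inequality then gives the lower bound.

Second, (6) implies $\rho\le e^g$ whatever the value of $c\ge0$. For binary rewards and small $\tau$, negative actions therefore lose almost all their mass, which forces the ratio on positive actions to approach $1/p$. Substituting this ratio into (6) gives $\lambda$. Xu et al. obtain the ratios from the asymptotics of $\lambda$. Reversing the order removes the need to analyze a fixed-point equation.

Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs of Theorem 3.1.

| Claim | Xu et al. (2026, Appendix B.1) | This paper |
|---|---|---|
| Existence of $\lambda$ | Monotonicity in $\lambda$ | Same |
| Unique minimizer | KKT conditions and Hessian of the Lagrangian | Expanding a square |
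| Upper bound | Equation $c=\mathbb E[W(ce^g)]$, concavity of $W$, Jensen, inversion of $W$ | Jensen for $ze^{cz}$ |
| Lower bound | The same equation, $W(z)\ge z/(1+z)$, Cauchy–Schwarz, solving for $c$ | Jensen for $z^2\log z$ |
| $\tau\to\infty$ | Expansion of $A$ and $B$ | Same |
| $\tau\to0$ | $\log z-\log\log z\le W(z)\le\log z$, at an argument involving the unknown $\lambda$ | Equation (6) at one action |

**Remark 3.2 (Tightness).** For binary rewards with $0<p<1$ and $\tau\to0$, we have $A\sim pe^{(1-p)/\tau}$ and $B\sim pe^{2(1-p)/\tau}$. The two outer bounds in (4) are thus asymptotic to $\tau^2p$ and $\tau(1-p)$, and neither matches (5). The new lower bound is asymptotic to the true value $\tau p(1-p)$. As $\tau\to\infty$, all three bounds tend to $p(1-p)/2$.

### 3.2 The Mixed KL–$\chi^2$ Subproblem

The ratio equation also identifies the regularized problem that PMD-mean solves. The next statement recovers Proposition 3.2 of Xu et al. (2026) and gives the exact suboptimality of every policy.

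**Proposition 3.3 (Mixed KL–$\chi^2$ subproblem).** *Take $\pi_{t+1}$ and $\lambda$ from Theorem 3.1, and set*

$$
F(\pi)=J(\pi)-\tau\,\mathrm{KL}(\pi\,\|\,\pi_t)-\frac{\lambda}{2\tau}\,\chi^2(\pi\,\|\,\pi_t).
$$

*Every policy $\pi$ satisfies*

$$
F(\pi_{t+1})-F(\pi)=\tau\,\mathrm{KL}(\pi\,\|\,\pi_{t+1})+\frac{\lambda}{2\tau}\,\mathbb E\Big[\Big(\frac{\pi-\pi_{t+1}}{\pi_t}\Big)^2\Big],
\tag{7}
$$

*where terms multiplied by $\lambda$ are dropped if $\lambda=0$. In particular, $\pi_{t+1}$ is the only maximizer of $F$.*

The proof, in Appendix A.2, substitutes (6) into $F$ and completes a square.

## 4 Implications on Convergence

For binary rewards, the ratio on negative actions is the factor by which one population step multiplies the failure probability. Equation (6) bounds this factor at every temperature.

**Proposition 4.1 (Ideal contraction).** *In Theorem 3.1, let $r\in\{0,1\}$ and $p=J(\pi_t)\in(0,1)$. For all $\tau>0$,*

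$$
e^{-p/\tau}\Big(1-\frac{e^{-p/\tau}}{\tau}\Big)\le\frac{1-J(\pi_{t+1})}{1-J(\pi_t)}\le e^{-p/\tau}.
$$

The proof is in Appendix B. Letting $\tau\to0$ recovers the factor $e^{-p/\tau}(1+o(1))$ that Xu et al. (2026, Section 4.2) use in their finite-sample analysis. We do not revisit the statistical part of that analysis.

## 5 Related Work

**Log-ratio regression.** The closest work is Xu et al. (2026), to whom the theorem and its mixed-divergence interpretation are due. We keep their monotonicity argument for $\lambda$ and their expansion for large $\tau$. The square expanded in our optimality step also appears in their Lemma D.1, where it is used after the theorem to bound statistical error. We carry out that computation first and use it to establish optimality. Our contribution is the treatment of the two bounds and of the small-$\tau$ limit.

Liu et al. (2024) had earlier studied a loss of the same form through a Lagrangian in the log-ratios. Sakhi et al. (2026) obtain the Lambert form at interior stationary points for general advantages. They display the ratio equation (6), which is also the stationarity condition of Xu et al., and relate the sign of the multiplier to the baseline. They also give a sufficient condition for $c\ge1$. The results in their main text do not include (4) or (5).

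**Mixed KL–$\chi^2$ regularization.** Huang et al. (2024) use this regularizer for preference optimization, with the link function $z+\log z$ and its inverse $W(e^z)$. Equation (6) is a weighted version of that link. Identity (7) is an instance of the standard three-point identity for Bregman divergences (Chen and Teboulle, 1993), and we verify it directly.

## 6 Conclusion

The Lambert-$W$ function is needed to write the PMD-mean update in closed form, but no estimate of it is needed to analyze the update. Optimality, the size of the normalization constant and the induced $\chi^2$ penalty all follow from an elementary equation for the policy ratio. The shorter argument also gives a lower bound with the correct asymptotics in both temperature limits for binary rewards.

## Appendix A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Let $g=\Delta/\tau$. It is bounded and $\mathbb E[g]=0$, so $A=\mathbb E[e^g]\ge1$.

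**Normalization.** As $c$ increases from $0$ to $\infty$, the quantity $\mathbb E[\exp(g-W(ce^g))]$ decreases strictly and continuously from $A\ge1$ to $0$ (by bounded convergence if $\mathcal Y$ is infinite). It therefore equals $1$ for exactly one $c\ge0$. For this $c$, set

$$
\lambda=\tau^2c,\qquad \rho=\exp\big(g-W(ce^g)\big),\qquad \pi_{t+1}=\rho\,\pi_t,
$$

which is (3). By (2), $c\rho=W(ce^g)$. Hence (6) holds, and in particular

$$
e^g=\rho\,e^{c\rho}\ge\rho .
\tag{8}
$$

**Optimality.** Any policy with finite loss can be written as $\pi=e^d\,\pi_{t+1}$. By (6), its residual in (1) is $d-c\rho$. Since $\rho$ is bounded, $\mathbb E[d^2]<\infty$. Both policies have total mass one, so $\mathbb E[\rho d]\le\mathbb E[\rho(e^d-1)]=0$. Therefore

$$
\mathcal L_{\mathrm{mean}}(\pi)-\mathcal L_{\mathrm{mean}}(\pi_{t+1})
=\tfrac12\mathbb E[d^2]-c\,\mathbb E[\rho d]\ge\tfrac12\mathbb E[d^2],
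$$

which is positive unless $\pi=\pi_{t+1}$.

**Bounds.** The function $z\mapsto ze^{cz}$ is convex on $[0,\infty)$ and $\mathbb E[\rho]=1$. By (8) and Jensen's inequality,

$$
A=\mathbb E[\rho\,e^{c\rho}]\ge e^c ,
$$

so $c\le\log A$.

Next let $T=e^{c\rho}\ge1$. By (8), $\mathbb E_{\pi_{t+1}}[T]=\mathbb E[\rho T]=A$. The function $z\mapsto z^2\log z$ is convex on $[1,\infty)$, since its second derivative is $2\log z+3$. By (8) and Jensen's inequality under $\pi_{t+1}$,

$$
cB=\mathbb E[c\rho^2T^2]=\mathbb E_{\pi_{t+1}}[T^2\log T]\ge A^2\log A\ge A(A-1).
$$

The last step is $\log A\ge1-1/A$. This proves (4).

**Binary rewards.** If $p\in\{0,1\}$, then $g=0$ and $A=1$, so $\lambda=0$ by (4). Now let $0<p<1$.

As $\tau\to\infty$, expanding the exponential gives $A=1+\frac{p(1-p)}{2\tau^2}+O(\tau^{-3})$ and $B=1+O(\tau^{-2})$. Both ends of (4) then equal $\frac12p(1-p)+O(1/\tau)$.

For $\tau\to0$, let $\rho_+$ and $\rho_-$ be the values of $\rho$ on $\{r=1\}$ and $\{r=0\}$. By (8), $0<\rho_-\le e^{-p/\tau}$. The constraint $p\rho_++(1-p)\rho_-=1$ then gives $\rho_+=1/p+O(e^{-p/\tau})$. Evaluating (6) at an action with $r=1$ yields

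$$
\frac{\lambda}{\tau}=\frac{1-p-\tau\log\rho_+}{\rho_+}=p(1-p)+\tau p\log p+O(e^{-p/\tau}).
$$

This proves (5). $\qquad\blacksquare$

### A.2 Proof of Proposition 3.3

Let $\sigma=\pi/\pi_t$, so that $\mathbb E[\sigma]=1$ and $\chi^2(\pi\,\|\,\pi_t)=\mathbb E[\sigma^2]-1$. Using $0\log0=0$ and substituting $g=\log\rho+c\rho$,

$$
\begin{aligned}
\frac{F(\pi)-J(\pi_t)}{\tau}
&=\mathbb E\Big[\sigma g-\sigma\log\sigma-\frac c2(\sigma^2-1)\Big]\\
&=-\mathrm{KL}(\pi\,\|\,\pi_{t+1})-\frac c2\,\mathbb E\big[(\sigma-\rho)^2\big]+\frac c2\big(1+\mathbb E[\rho^2]\big).
\end{aligned}
$$

If $\mathcal Y$ is infinite, both sides may equal $-\infty$. The last term is finite and independent of $\pi$, and the other two vanish at $\pi=\pi_{t+1}$. This gives (7). Uniqueness follows because $\mathrm{KL}(\pi\,\|\,\pi_{t+1})>0$ for $\pi\ne\pi_{t+1}$. $\qquad\blacksquare$

## Appendix B Proof of Proposition 4.1

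Since $1-J(\pi_{t+1})=(1-p)\rho_-$, the quotient in the statement equals $\rho_-$. By (8),

$$
\rho_-=e^{-p/\tau}e^{-c\rho_-}\le e^{-p/\tau}.
$$

By (4) and $g\le1/\tau$, we have $c\le\log A\le1/\tau$. Hence $e^{-c\rho_-}\ge1-c\rho_-\ge1-e^{-p/\tau}/\tau$, which gives the lower bound. $\qquad\blacksquare$
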